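# Computing a nearly deepest scatter matrix faster than by subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

The deepest matrix of a projection based scatter depth is usually approximated by subsampling, which takes about $e^{\varepsilon d}$ trials when a fraction $\varepsilon$ of $d$-dimensional data is contaminated. We lower the exponent to $O(\varepsilon^2\log(1/\varepsilon)\,d)$ for small fixed $\varepsilon$. The data are subject to one condition: some matrix matches the $\varepsilon$-trimmed and the $\alpha$-trimmed variances of all projections within a factor $K$, where $\alpha$ and $K$ are fixed. The estimator is affine equivariant and lies within a factor $(1+\delta)K^2$ of that matrix, for any fixed $\delta>0$. Its running time carries a large factor which depends on $\varepsilon$ but not on $d$.

Under the same condition, a second estimator attains this exponent with a polynomial prefactor and loses a factor $O(1/\varepsilon)$ in accuracy. It runs in polynomial time for $\varepsilon$ of order $d^{-1/2}$. As evidence that $\varepsilon^2$ is the right order, we prove a lower bound of order $\varepsilon^2d$ on the degree of polynomial tests.

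*AMS 2020 Subject Classification:* Primary 62G35; Secondary 62H12, 68W25.

*Key words and phrases:* Scatter depth; affine equivariance; subsampling; trimmed scale; sparse eigenvalue; computational complexity.

## 1 Introduction

A scatter matrix is *deep* if it reproduces a robust scale of every one-dimensional projection of the data. This depth was proposed by Zuo [23] and studied by Zhou and Dang [22]. Its maximizer is the projection estimator of Maronna, Stahel and Yohai [18]. Estimators which examine all projections can have errors under contamination that do not grow with the dimension; see Chen, Gao and Ren [4] and Oliveira and Rico [20].

Zhou and Dang single out computation in high dimension as the principal obstacle. They use random subsampling, as do many high breakdown methods [21]. A subsample of size $d+1$ avoids a fraction $\varepsilon$ of outliers with probability about $(1-\varepsilon)^{d+1}$, so the exponent of this method is linear in $\varepsilon$. We know of no earlier method with an exponent of smaller order for general data.

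Faster methods exist under further restrictions.

- With at least of order $d^2$ observations, polynomial time suffices for normal data [9], for distributions whose moment bounds have sum-of-squares proofs [16], and for many elliptical distributions [19].
- With nearly linear sample size, Duchi, Haque and Kuditipudi [11] and Diakonikolas, Hopkins, Pensia and Tiegel [8] reach $\varepsilon$ nearly $d^{-1/2}$ for light-tailed samples.
- The worst case polynomial time results on subspace recovery [13] and on hypercontractive norms [3, 15] require $\varepsilon$ to decrease as a power of $d$.
- Quadratic exponents are known for *random* instances of sparse principal components [10] and of sparse vectors in subspaces [12].

We obtain a quadratic exponent without any randomness, symmetry or moment condition on the data. The main result, Theorem 4.1, states that if a matrix is deep at two trimming levels $\varepsilon\ll\alpha$, then a comparably deep matrix can be found in time $C_\varepsilon\exp\{C\varepsilon^2\log(1/\varepsilon)d\}$.

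Section 2 defines the depth and reduces its maximization to finding a small principal submatrix with a large eigenvalue. Section 3 solves that problem for every positive semidefinite contraction whose order is proportional to $d$ and whose rank is at most $d$. Its key step removes the large entries of the matrix. After that, a sample of size $O(\varepsilon^2d)$ from a sparse vector suffices to locate a fixed share of its mass. Section 4 gives the estimators and the lower bound, and Section 5 lists what remains open.

## 2 Trimmed scatter depth and associated weights

### 2.1 Definition

Let $F$ be any distribution on $\mathbb R^d$, for example the empirical distribution of a data set. Let $F_u$ be the law of $u^TX$, and let $\mathcal M$ be the set of positive definite $d\times d$ matrices. For a scale $\sigma$, the depth in [22] is
$$D(\Sigma,F)=\Big[1+\sup_{\|u\|=1}g\Big(\frac{\sigma(F_u)}{\sqrt{u^T\Sigma u}}\Big)\Big]^{-1},\qquad \Sigma\in\mathcal M .$$
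Here $g\ge0$ is continuous, first decreasing and then increasing, and $g(0+)=g(\infty)=\infty$.

The *distortion* of $\Sigma$ is the ratio of the supremum to the infimum of $\sigma^2(F_u)/u^T\Sigma u$. Let $\Delta^*$ be the least distortion, which is attained when it is finite. The maximal depth is $1/(1+\psi(\Delta^*))$, where
$$\psi(\Delta)=\min_{x>0}\max\{g(x),g(x\sqrt\Delta)\}.$$

Let $Y=(X-X')/\sqrt2$, with $X,X'$ independent from $F$, and let $q_u$ be the quantile function of $(u^TY)^2$. The *trimmed variance* is
$$\sigma_\beta^2(u)=\int_0^{1-\beta}q_u(t)\,dt .$$
Thus $\sigma_\beta$ is a translation invariant scale, and $\sigma_0$ is the standard deviation. For $0<\varepsilon<\alpha\le1/2$ and $K\ge1$ we use the following condition.

**(D)** There is $\Sigma\in\mathcal M$ with $u^T\Sigma u\le\sigma_\alpha^2(u)\le\sigma_\varepsilon^2(u)\le K\,u^T\Sigma u$ for all $u$.

**Remark 2.1** (i) Condition (D) says that one matrix is deep for both scales. The trimmed observations may change with $u$. Corollaries 4.2 and 4.3 give examples.

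(ii) Time is counted in exact real arithmetic. Spectral decompositions and draws from $F$ have polynomial cost.

### 2.2 Some properties

Suppose the distribution functions of two nonnegative variables differ by at most $\kappa$. Their quantile functions satisfy $q'(t)\le q(t+\kappa)$, so
$$\int_0^{1-\beta-\kappa}q'\le\int_0^{1-\beta}q. \tag{1}$$

Draw $n=\lceil C_0d/\varepsilon^2\rceil$ independent copies $y_1,\dots,y_n$ of $Y$, where $C_0\geq 1$ is a large absolute constant. Put
$$\mathcal W_\beta=\Big\{w\in[0,1]^n:\sum_i(1-w_i)\le\beta n\Big\},\qquad A(w)=\frac1n\sum_iw_iy_iy_i^T .$$
The sample version of $\sigma_\beta^2(u)$ is $\tau_\beta(u)=\min_{w\in\mathcal W_\beta}u^TA(w)u$.

The empirical measure of $n$ independent draws approximates all halfspace probabilities within $O(\sqrt{d/n})$, with probability at least $1-e^{-d}$ [7]. By (1), with that probability,
$$\sigma^2_{\beta+\varepsilon}(u)\le\tau_\beta(u),\qquad \tau_{\beta+\varepsilon}(u)\le\sigma_\beta^2(u)\qquad\text{for all }u\text{ and }0\le\beta<1-\varepsilon. \tag{2}$$

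The next lemma replaces trimming in each direction by a single set of weights. The use of Gaussian directions follows [6, 14].

**Lemma 2.1** *Let $0<\delta<1$, $0<\beta'=16\beta/\delta^2<1$ and $\Gamma\in\mathcal M$. If $\tau_\beta(u)\le u^T\Gamma u$ for all $u$, then $A(w^*)\preceq(1+\delta)\Gamma$ for some $w^*\in\mathcal W_{\beta'}$.*

PROOF OF LEMMA 2.1. We may take $\Gamma=I$. By the minimax theorem it suffices to show that, for each $M\succeq0$ of trace one,
$$T:=\min_{w\in\mathcal W_{\beta'}}\operatorname{tr}(MA(w))\le1+\delta .$$
Let $b$ be the $(1-\beta')$-quantile of the numbers $b_i=y_i^TMy_i$, and put $\bar b_i=\min(b_i,b)$. The mean of the $\bar b_i$ is $W=T+\beta'b$.

For $u\sim N(0,M)$ we have $(u^Ty_i)^2=b_i\xi_i^2$ with each $\xi_i$ standard normal. Hence, for $L>0$,
$$\|u\|^2\ge\tau_\beta(u)\ge\frac1n\sum_i\bar b_i\min(\xi_i^2,L)-\beta bL .$$
Since $(x-L)_+\le x^2/(4L)$, we have $E\min(\xi_i^2,L)\ge1-1/L$. Taking expectations with $L=4/\delta$ gives
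$$1\ge W(1-1/L-L\beta/\beta')=W(1-\delta/2).$$
Thus $T\le W\le1+\delta$. □

### 2.3 Reduction to an eigenvalue problem

Write $P_S$ for the principal submatrix of $P$ indexed by $S$, and put
$$\Lambda_s(P)=\max_{|S|\le s}\lambda_{\max}(P_S).$$
If $P$ is the Gram matrix of $x_1,\dots,x_n$, then $\lambda_{\max}(P_S)=\lambda_{\max}(\sum_{i\in S}x_ix_i^T)$. The empty set has value zero.

Let $0<\eta<\lambda<1$. A *$(\lambda,\eta)$-search* receives an $n\times n$ orthogonal projection $P$ of rank $d$. It returns either nothing or a set $S$ with
$$|S|\le\alpha n/4,\qquad \lambda_{\max}(P_S)\ge1-\lambda .$$
It must return a set whenever $\Lambda_{3\varepsilon n}(P)\ge1-\eta$.

We combine such a search with a version of the filter of [9]. Start from $w_i=1$ and repeat the following steps.

1. If $w\notin\mathcal W_{\alpha/4}$ or $A(w)$ is singular, report failure.
2. Apply the search to the Gram matrix $P$ of the vectors $x_i=(w_i/n)^{1/2}A(w)^{-1/2}y_i$. If it returns nothing, output $V=A(w)$.
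3. Otherwise take a leading eigenvector $a$ of $P_S$, and let $v$ be the unit vector along $\sum_{i\in S}a_ix_i$. Put $u=A(w)^{-1/2}v$ and $z_i=(u^Ty_i)^2$. Replace $w_i$ by $w_i(1-z_i/\max_{j:w_j>0}z_j)$.

The updates depend only on $w$ and $P$. Hence $V$ is affine equivariant.

**Theorem 2.1** *Let $0<\delta<1$, $\varepsilon\le\alpha\delta^3/256$ and $\lambda=1/\{(1+\delta)^2K\}$, and assume (2). The procedure makes at most $n$ searches, and any output satisfies*
$$\sigma_\alpha^2(u)\le u^TVu\le\sigma^2_\varepsilon(u)/\eta\qquad\text{for all }u .$$
*If (D) holds, the procedure does not fail.*

PROOF OF THEOREM 2.1. Each update sets a positive weight to zero, which bounds the number of searches. Any output satisfies $u^TVu\ge\tau_{\alpha/4}(u)\ge\sigma_\alpha^2(u)$.

Given $u$, let $B$ index the $\lceil2\varepsilon n\rceil\le3\varepsilon n$ largest values of $(u^Ty_i)^2$. The last search returned nothing, so $\sum_{i\notin B}x_ix_i^T\succeq\eta I$. Therefore
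$$\eta\,u^TVu\le\frac1n\sum_{i\notin B}w_i(u^Ty_i)^2\le\tau_{2\varepsilon}(u)\le\sigma_\varepsilon^2(u).$$

Now assume (D). Lemma 2.1 with $\beta=2\varepsilon$ gives $w^*\in\mathcal W_{32\varepsilon/\delta^2}$ with $A(w^*)\preceq(1+\delta)K\Sigma$. In Step 3 we have $n^{-1}\sum_iw_iz_i=1$, while
$$u^T\Sigma u\le\tau_{\alpha/2}(u)\le\frac1n\sum_{i\notin S}w_iz_i\le\lambda .$$
It follows that $n^{-1}\sum_iw_i^*w_iz_i\le(1+\delta)K\lambda=1/(1+\delta)$.

The decrements $e_i$ of the weights are proportional to $w_iz_i$. Hence $\sum_i(1-w_i^*)e_i\ge(\delta/2)\sum_ie_i$. Summing over all updates made so far gives
$$\sum_i(1-w_i)\le\frac2\delta\sum_i(1-w^*_i)\le\frac{64\varepsilon n}{\delta^3}\le\frac{\alpha n}4 .$$
So $w$ stays in $\mathcal W_{\alpha/4}$, and consequently $A(w)\succeq\Sigma$. □

## 3 Principal submatrices with a large eigenvalue

Throughout, $\|\cdot\|$ is the Euclidean or the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}(AB)$ for symmetric matrices. The vector $a_S$ agrees with $a$ on $S$ and vanishes elsewhere.

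### 3.1 Removing the large entries

Sampling cannot see an eigenvalue which is produced by a few large entries in each row. The following lemma disposes of this case. Unless a submatrix of bounded order already has an eigenvalue above one, almost all large entries can be absorbed by a matrix $L\preceq I$.

For $G\succeq0$ and $\theta>0$ put
$$\mathcal L=\{L:0\preceq L\preceq I,\ \operatorname{tr}L\le\operatorname{tr}G\},\qquad f(L)=\sum_{i,j}(|G_{ij}-L_{ij}|-\theta)_+^2 .$$

**Lemma 3.1** *Let $b\ge1$ and $\theta,\zeta\in(0,1)$. There is an integer $m$, with $\log m$ bounded by a polynomial in $b/(\theta\zeta)$, such that the following holds for every $n$. If $G$ is $n\times n$, $0\preceq G\preceq bI$ and $\Lambda_m(G)\le1$, then $\min_{\mathcal L}f\le\zeta n$.*

PROOF OF LEMMA 3.1. Let $L$ be a minimizer, and put
$$R=G-L,\qquad Z_{ij}=\operatorname{sign}(R_{ij})(|R_{ij}|-\theta)_+ .$$
The gradient of $f$ at $L$ is $-2Z$, so $L$ maximizes $\langle Z,\cdot\rangle$ on $\mathcal L$. Linear programming duality in an eigenbasis of $Z$ gives $c\ge0$ such that
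$$\langle Z,L\rangle=c\operatorname{tr}G+\operatorname{tr}(Z-cI)_+,$$
where the positive part is taken on the spectrum. Since $G\succeq0$,
$$f(L)\le\langle Z,R\rangle=\langle Z-cI,G\rangle-\operatorname{tr}(Z-cI)_+\le\langle(Z-cI)_+,G-I\rangle. \tag{3}$$

We have $\|R\|\le b$. Each row of $Z$ therefore has at most $b^2/\theta^2$ nonzero entries and absolute sum at most $b^2/\theta$. In particular $\|Z\|\le b^2/\theta$.

On $[-b^2/\theta,b^2/\theta]$, the function $\sqrt{(x-c)_+}$ is at most $b/\sqrt\theta$ and is $\frac12$-Hölder with constant one. Jackson's approximation theorem gives a polynomial $p$ with
$$|p(x)^2-(x-c)_+|\le\zeta/b$$
on this interval. Its degree is at most an integer $r$ which is polynomial in $b/(\theta\zeta)$ and does not depend on $c$.

Every column of $p(Z)$ has at most $m=\lceil(1+b^2/\theta^2)^r\rceil$ nonzero entries. Applying the hypothesis to each column and summing gives $\langle p(Z)^2,G-I\rangle\le0$. Hence the right side of (3) is at most $n(\zeta/b)\|G-I\|\le\zeta n$. □

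The gradient of $f$ is 2-Lipschitz, and $\mathcal L$ has squared Frobenius diameter at most $n$. So $O(1/\zeta)$ projected gradient steps minimize $f$ to within $\zeta n$. Each step needs one spectral decomposition.

### 3.2 A short list of candidate sets

We next enumerate all possible samples from an unknown vector, as in the exhaustive sampling of Arora, Karger and Karpinski [2]. Our sample is far too small to approximate the image of that vector in Euclidean norm. It only has to make the relevant coordinates stand out.

**Lemma 3.2** *Let $\delta,\kappa\in(0,1)$ and $\beta=\delta^4/16$. There are $c,C>0$, depending only on $\delta$ and $\kappa$, with the following property. Let $\varepsilon\le c$, $\varepsilon^2d\ge1$ and $d\le n\le\gamma d$. Let $G$ be $n\times n$ of rank at most $d$, with $0\preceq G\preceq I/\delta$.*

*There is $m=m(\varepsilon,\gamma,\delta,\kappa)$ such that, if $\Lambda_m(G)\le1$, one can compute a list of at most $\exp\{C\varepsilon^2\log(\gamma/\varepsilon)d\}$ sets, each of size at most $\kappa n$, with this property. For every unit vector $a$ with at most $\varepsilon n$ nonzero entries and $a^TGa\ge1+\delta$, some set $S$ in the list has $\|a_S\|^2\ge\beta/32$.*

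*The time needed is this exponential bound times a polynomial in $n$ and $\gamma/(\varepsilon\delta\kappa)$.*

PROOF OF LEMMA 3.2. For a constant $M\ge1$ to be chosen, put
$$s=\varepsilon n,\qquad k=M\varepsilon^2d,\qquad h=\frac{\sqrt s}k,\qquad t=\frac{\delta}{4\sqrt s},\qquad\theta=\frac{\delta\varepsilon}{8\gamma}.$$
Then $2\theta h\le t$. Take $m$ from Lemma 3.1 with $b=1/\delta$ and $\zeta=\kappa\theta^2/4$. Compute $L\in\mathcal L$ with $f(L)\le\kappa\theta^2n/2$, and put $R=G-L$. Then
$$\|R\|\le1/\delta,\qquad\|R\|_F^2\le\|G\|_F^2+\operatorname{tr}L\le2d/\delta^2 .$$

Let $H$ index the rows of $R$ which have an entry larger than $2\theta$ in absolute value, or have squared norm larger than $4d/(\kappa\delta^2n)$. There are at most $\kappa n/2$ rows of each kind. The list consists of $H$ and of those sets
$$S_N=\{j:h|(RN)_j|\ge t/2\},\qquad N\in\mathbb Z^n,\quad\|N\|_1\le64k/\beta,$$
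which have at most $\kappa n$ elements. With $r=\lfloor64k/\beta\rfloor$, the number of vectors $N$ is at most $\binom{2n+r}r\le\{e(1+2n/r)\}^r$. Since $n/r\le\gamma/\varepsilon^2$, the list has the stated length.

Let $a$ be as in the statement. Then $a^TRa\ge\delta$, because $L\preceq I$. If $\|a_H\|^2\ge\beta$ we are done. Otherwise $\tilde a=a-a_H$ satisfies
$$\tilde a^TR\tilde a\ge\delta-2\sqrt\beta/\delta=\delta/2 .$$
Let $U=\{j:|(R\tilde a)_j|\ge t\}$. Since $\|\tilde a\|_1\le\sqrt s$, we have $\delta/2\le t\sqrt s+\|\tilde a_U\|/\delta$. Thus
$$\|\tilde a_U\|^2\ge\beta. \tag{4}$$

Choose the $N_i$ independently, with the sign of $\tilde a_i$ and with $|N_i|$ Poisson of mean $|\tilde a_i|/h$. Put $\xi=hRN$. Then $E\xi=R\tilde a$ and $E\|N\|_1\le k$.

Fix $j\in U$, and let $\mu$ and $\nu$ be the mean and variance of $\xi_j$. Since $R$ is symmetric and $\tilde a$ vanishes on $H$, the compound Poisson variable $\xi_j$ has jumps of size at most $2\theta h\le t\le|\mu|$. Its third and fourth cumulants are therefore at most $|\mu|\nu$ and $\mu^2\nu$ in absolute value. Hence
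$$E\xi_j^4\le\mu^4+11\mu^2\nu+3\nu^2\le6(E\xi_j^2)^2 .$$
The Paley–Zygmund inequality gives $P(|\xi_j|\ge t/2)\ge3/32$, however large $\nu$ is. By (4), $E\|a_{S_N}\|^2\ge3\beta/32$. Since $\|a_{S_N}\|^2\le1$,
$$P(\|a_{S_N}\|^2\ge\beta/32)\ge\beta/16. \tag{5}$$

On the other hand,
$$E\|\xi\|^2=\|R\tilde a\|^2+h\sum_i|\tilde a_i|\sum_jR_{ij}^2\le\frac1{\delta^2}\Big(1+\frac4{\kappa M\varepsilon}\Big).$$
Therefore
$$E|S_N|\le\frac{4E\|\xi\|^2}{t^2}\le\frac{64}{\delta^4}\Big(\varepsilon+\frac4{\kappa M}\Big)n\le\frac{\beta\kappa n}{64},$$
once $M$ is large and $c$ is small in terms of $\delta$ and $\kappa$. By Markov's inequality, each of the events $|S_N|>\kappa n$ and $\|N\|_1>64k/\beta$ has probability at most $\beta/64$. Comparison with (5) shows that some set in the list has the required mass. □

### 3.3 The search

Lemma 3.2 captures only a share of the mass. We eliminate the captured coordinates by a Schur complement and repeat.

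**Theorem 3.1** *Let $\alpha,\delta\in(0,1)$. There are $c,C>0$, depending only on $\alpha$ and $\delta$, with the following property. Let $\varepsilon\le c$, $d\le n\le\gamma d$ and $\ell>0$. Let $P$ be an $n\times n$ matrix of rank at most $d$ with $0\preceq P\preceq I$. A deterministic algorithm runs in time*
$$C'\exp\{C\varepsilon^2\log(\gamma/\varepsilon)\,d\},\qquad C'=C'(\varepsilon,\gamma,\alpha,\delta),$$
*and, whenever $\Lambda_{\varepsilon n}(P)\ge\ell+2\delta$, finds $S$ with $|S|\le\alpha n$ and $\lambda_{\max}(P_S)\ge\ell$.*

PROOF OF THEOREM 3.1. We may assume $\ell+2\delta\le1$. With $\beta=\delta^4/16$, choose an integer $T$ such that $(1-\beta/32)^T<\delta$. Put $\kappa=\alpha/(T+1)$, and take $c$ and $m$ from Lemma 3.2. If $\kappa n<m$ or $\varepsilon^2d<1$, then $n$ is bounded in terms of $\varepsilon,\gamma,\alpha,\delta$, and we examine all subsets.

Otherwise write $P$ as the Gram matrix of $x_1,\dots,x_n\in\mathbb R^d$, so that $\sum_ix_ix_i^T\preceq I$. We explore a tree of depth $T$ whose nodes are sets $J$, with the empty set at the root.

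At a node $J$, return $J$ if $\lambda_{\max}(P_J)\ge\ell$. If not, put
$$A_J=(\ell+\delta)I-\sum_{i\in J}x_ix_i^T,\qquad\text{so that}\quad\delta I\preceq A_J\preceq I .$$
Let $G_{ij}=x_i^TA_J^{-1}x_j$ for $i,j\notin J$, with all other entries zero. Then $0\preceq G\preceq I/\delta$, and $G$ has rank at most $d$. These bounds are the same at every depth.

Exam all sets $S$ of size at most $m$. If $\lambda_{\max}(G_S)>1$, then some $u$ satisfies $\sum_{i\in S\setminus J}(u^Tx_i)^2>u^TA_Ju$. This means that $\lambda_{\max}(P_{J\cup S})>\ell+\delta$, and we return $J\cup S$. If there is no such set, the children of $J$ are the sets $J\cup S$ with $S$ in the list of Lemma 3.2. Every returned set has size at most $(T+1)\kappa n=\alpha n$.

Suppose that $\Lambda_{\varepsilon n}(P)\ge\ell+2\delta$ but nothing is returned. Fix a unit vector $v$ and a set $B$ with $|B|\le\varepsilon n$ and $\sum_{i\in B}(v^Tx_i)^2\ge\ell+2\delta$. At a node $J$, put $a_i=v^Tx_i$ for $i\in B\setminus J$ and $a_i=0$ otherwise. Then
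$$\|a\|^2\ge v^TA_Jv+\delta\ge\max\{\delta,\ (1+\delta)v^TA_Jv\}. \tag{6}$$
By the Cauchy–Schwarz inequality,
$$\|a\|^4=\Big(v^T\sum_ia_ix_i\Big)^2\le(v^TA_Jv)(a^TGa).$$
Hence $a^TGa\ge(1+\delta)\|a\|^2$. By Lemma 3.2, passing to a suitable child multiplies $\|a\|^2$ by at most $1-\beta/32$. Since $\|a\|^2\le1$ at the root, some node of depth $T$ contradicts (6).

The number of nodes is at most $\exp\{C\varepsilon^2\log(\gamma/\varepsilon)d\}$, because $T$ depends only on $\delta$. The factor $n^{m+O(1)}\le(\gamma d)^{m+O(1)}$ is at most $C'e^{\varepsilon^2d}$. □

**Remark 3.1** With $d=n$, Theorem 3.1 applies to the sparse principal component problem for every covariance matrix of norm at most one. It gives a worst case counterpart of the exponent $s^2/n$ in [10], for sparsity $s=\varepsilon n$, at the price of returning $\alpha n$ coordinates.

When the eigenvalue is very close to one, Lemma 3.1 can be avoided. For $k=1$, the $\ell_1$ program below is the one analyzed by Demanet and Hand [5] for random subspaces.

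**Theorem 3.2** *Let $\alpha,\lambda\in(0,1)$ and $c=\alpha^2\lambda^3/192$. Let $k\ge1$ be an integer, and suppose $\varepsilon\le c$ and $\varepsilon^2d\le ck$. Put $\eta=c/(1+\varepsilon d/k)$. If $P$ is an $n\times n$ orthogonal projection of rank $d$ with $\Lambda_{\varepsilon n}(P)\ge1-\eta$, then a set $S$ with $|S|\le\alpha n$ and $\lambda_{\max}(P_S)\ge1-\lambda$ can be found in time $n^{O(1)}\binom{2n+k}k$.*

PROOF OF THEOREM 3.2. Here $\lambda_{\max}(P_S)$ is the maximum of $\|z_S\|^2$ over unit vectors $z$ in the range of $P$. The set $H=\{i:P_{ii}>2d/(\alpha n)\}$ has size at most $\alpha n/2$. Return it if $\lambda_{\max}(P_H)\ge1-\lambda$.

Otherwise, take a unit vector $z^*$ in the range and a set $B$ with $|B|\le\varepsilon n$ and $\|z_B^*\|^2\ge1-\eta$. Put $a=z^*_{B\setminus H}$. Then
$$\|z^*\|_1\le(\sqrt\varepsilon+\sqrt\eta)\sqrt n,\qquad\|a\|^2\ge\lambda-\eta\ge\lambda/2 .$$

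Draw $k$ indices independently with probabilities $|a_i|/\|a\|_1$. Let $N$ be the sum of the corresponding coordinate vectors, each with the sign of $a_i$. For $\hat a=\|a\|_1N/k$,
$$E\,z^{*T}\hat a\ge\lambda/2,\qquad E\|P\hat a\|^2\le Q^2:=1+\frac{2\varepsilon d}{\alpha k}.$$
So some $N\in\mathbb Z^n$ with $\|N\|_1=k$ satisfies $z^{*T}N\ge\lambda\|PN\|/(2Q)>0$.

For every integer vector $N$ with $\|N\|_1=k$ and $PN\ne0$, minimize $\|z\|_1$ within a factor two, subject to $Pz=z$ and $z^TN=1$. The optimal value lies between $1/\|PN\|$ and $\sqrt n/\|PN\|$, so $O(n^2)$ projected subgradient steps suffice. For the vector $N$ found above, comparison with $z^*/(z^{*T}N)$ and the bound $\|z\|\ge1/\|PN\|$ give
$$\frac{\|z\|_1^2}{n\|z\|^2}\le\frac{32Q^2(\varepsilon+\eta)}{\lambda^2}\le\frac{192c}{\alpha\lambda^2}=\alpha\lambda .$$
The set $S=\{i:|z_i|>\|z\|_1/(\alpha n)\}$ has at most $\alpha n$ elements, and $\|z_{S^c}\|^2\le\|z\|_1^2/(\alpha n)\le\lambda\|z\|^2$. □

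## 4 The induced scatter estimators

### 4.1 Accuracy and running time

**Theorem 4.1** *Fix $K\ge1$, $\alpha\in(0,1/2]$ and $\delta\in(0,1)$. There are $c,C>0$ such that, for each $\varepsilon\le c$, an affine equivariant procedure uses $O(d/\varepsilon^2)$ draws from $F$ and runs in time*
$$C_\varepsilon\exp\{C\varepsilon^2\log(1/\varepsilon)\,d\}. \tag{7}$$
*The constant $C_\varepsilon$ does not depend on $d$ or $F$. For every $F$, the following hold with probability at least $1-e^{-d}$.*

*(1) The procedure either reports failure or returns $V\in\mathcal M$ with*
$$\sigma^2_\alpha(u)\le u^TVu\le(1+\delta)K\sigma_\varepsilon^2(u)\qquad\text{for all }u .$$

*(2) If (D) holds, it does not fail, and $\Sigma\preceq V\preceq(1+\delta)K^2\Sigma$.*

PROOF OF THEOREM 4.1. Put $\delta_1=\delta/7$, $\lambda=1/\{(1+\delta_1)^2K\}$ and $\eta=\lambda/(1+\delta_1)$. Apply Theorem 3.1 with $\ell=1-\lambda$ and $\gamma=(C_0+1)/\varepsilon^2$, and with $3\varepsilon$, $\alpha/4$, $(\lambda-\eta)/2$ in place of $\varepsilon$, $\alpha$, $\delta$. This gives a $(\lambda,\eta)$-search. Now use Theorem 2.1 with $\delta_1$, noting that $1/\eta=(1+\delta_1)^3K\le(1+\delta)K$. □

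The following corollaries hold with probability at least $1-e^{-d}$ and in time (7). The constants $c$ and $C$ depend only on the quantities declared fixed.

**Corollary 4.1** *Fix $\alpha,\delta,\rho,\Delta_0$, let $\varepsilon\le c$, and build the depth from $\sigma_\varepsilon$. Suppose that $\Delta^*\le\Delta_0$ and that $\sigma_\varepsilon^2(u)\le\rho\,\sigma_\alpha^2(u)$ for all $u$. Then one can compute $V$ with distortion at most $(1+\delta)\rho^2\Delta^*$. An explicit multiple of $V$ has depth at least $1/\{1+\psi((1+\delta)\rho^2\Delta^*)\}$.*

PROOF OF COROLLARY 4.1. A multiple of a matrix of least distortion satisfies (D) with $K=\rho\Delta^*$. Run Theorem 4.1 with accuracy $\delta/3$ and $K=(1+\delta/3)^j$ for $j=0,1,\dots$, using the same draws. The first success has $K\le(1+\delta/3)\rho\Delta^*$. For its output, $\sigma_\varepsilon^2(u)/u^TVu$ lies in the known interval $[1/\{(1+\delta/3)K\},\rho]$. Both claims follow. □

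The scale recommended in [22] is the median absolute deviation (MAD). For it we obtain an approximation factor free of the dimension.

**Corollary 4.2** *Fix $T,\Delta_0\ge1$ and let $\varepsilon\le c$. Suppose that the least MAD distortion is at most $\Delta_0$. Suppose also that each projection has mass at most $\varepsilon/2$ farther than $T$ times its MAD from its median. Then one can compute $V$ with MAD distortion at most $2048\,T^4\Delta_0$.*

PROOF OF COROLLARY 4.2. Let $m$ be the MAD of $u^TX$. With probability at least $1/4$, $u^TX$ is at least $m$ from the median and $u^TX'$ lies weakly on the other side of it. Hence $\sigma^2_{1/8}(u)\ge m^2/16$. The tail condition gives $\sigma_\varepsilon^2(u)\le2T^2m^2$. Thus (D) holds with $\alpha=1/8$ and $K=32T^2\Delta_0$, and Theorem 4.1 gives $m^2/16\le u^TVu\le4KT^2m^2$. □

**Corollary 4.3** *Fix $p>2$, $M\ge1$ and $\delta\in(0,1)$, and let $\varepsilon\le c$. Let $F_0$ have covariance $\Sigma_0\in\mathcal M$ and satisfy $E|u^T(X-EX)|^p\le M^p(u^T\Sigma_0u)^{p/2}$ for all $u$. If $F$ and $F_0$ differ by at most $\varepsilon/4$ on every halfspace, then from $F$ one can compute $V$ with*
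$$(1-\delta)\Sigma_0\preceq V\preceq(1+\delta)\Sigma_0 .$$

PROOF OF COROLLARY 4.3. The two distribution functions of $(u^TY)^2$ differ by at most $\varepsilon$. By (1) and Hölder's inequality, the scales of $F$ satisfy
$$\{1-2M^2(2\alpha)^{1-2/p}\}\,u^T\Sigma_0u\le\sigma_\alpha^2(u)\le\sigma_\varepsilon^2(u)\le u^T\Sigma_0u .$$
For small $\alpha$, this is (D) with $K=1+\delta/3$ and $\Sigma=\Sigma_0/K$. Apply Theorem 4.1 with accuracy $\delta/3$. □

The halfspace condition holds with high probability for a sample of a sufficiently large multiple of $d/\varepsilon^2$ points in which a fraction $\varepsilon/8$ has been replaced arbitrarily. No certificate for the moment bound is needed.

Our bound on $C_\varepsilon$ is doubly exponential in a power of $1/\varepsilon$. The next estimator has no such factor and allows $\varepsilon$ to vary with $d$.

**Theorem 4.2** *Fix $K\ge1$ and $\alpha\in(0,1/2]$. There are $c,C>0$ with the following property. Let $1\le k\le d$ be an integer and $\varepsilon\le c\sqrt{k/d}$, and assume (D). An affine equivariant procedure runs in time $(d/\varepsilon)^{O(1)}\{Cd/(\varepsilon^2k)\}^k$ and, with probability at least $1-e^{-d}$, returns $V$ with*
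$$\Sigma\preceq V\preceq C(1+\varepsilon d/k)\,\Sigma .$$

PROOF OF THEOREM 4.2. Use Theorem 2.1 with $\delta=1/2$. The search is supplied by Theorem 3.2, with $3\varepsilon$ and $\alpha/4$ in place of $\varepsilon$ and $\alpha$. □

The choice $k=\lceil\varepsilon^2d/c^2\rceil$ gives time $(d/\varepsilon)^{O(1)}\exp\{O(\varepsilon^2\log(1/\varepsilon)d)\}$ and the factor $O(1/\varepsilon)$. The choice $k=1$ gives polynomial time at $\varepsilon=c/\sqrt d$, where subsampling needs $e^{\Omega(\sqrt d)}$ trials.

### 4.2 A lower bound for polynomial tests

The construction below is a form of the planted sparse vector problem. Similar moment calculations appear in [8, 17].

Let $\varepsilon\le1/8$, $p=\varepsilon/4$ and $0<\omega\le1$. Define a law $\mathbb P_\omega$ on data sets of size $n$ as follows. Draw $v$ uniformly from the unit sphere. Draw $s_1,\dots,s_n$ independently, equal to $\omega$ with probability $1-p$ and to $\{1-(1-p)\omega\}/p$ otherwise. Given these, draw independently
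$$X_i\sim N(0,\,I+(s_i-1)vv^T).$$
Under $\mathbb P_1$ the sample is standard normal.

**Theorem 4.3** *There are absolute constants $C_1,K,c_0,c_1>0$ such that the following hold for $n=C_1d$ and every $\omega\in(0,1]$.*

*(1) With $\mathbb P_\omega$-probability tending to one as $\varepsilon d\to\infty$, the empirical distribution satisfies (D) with $\alpha=1/4$ and $\Sigma=c_0\Sigma_v$, where $\Sigma_v=I-(1-\omega)vv^T$.*

*(2) Every polynomial $f$ in the data of degree at most $c_1\varepsilon^2d$ satisfies*
$$|E_\omega f-E_1f|\le\sqrt{\operatorname{Var}_1f}.$$

PROOF OF THEOREM 4.3. For part (1), couple the data with an $N(0,\Sigma_v)$ sample, from which each point differs with probability at most $p$. Take $C_1$ to be a large integer. With probability tending to one, three things hold: at most $\varepsilon n/2$ points differ, the normal sample has covariance at most $4\Sigma_v$, and its halfspace probabilities are accurate within $1/32$. Then (1) gives
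$$c_0\,u^T\Sigma_vu\le\sigma_{1/4}^2(u)\le\sigma_\varepsilon^2(u)\le4\,u^T\Sigma_vu,$$
where $c_0$ is the value of $\sigma_{1/2}^2$ at the standard normal law. Take $K=4/c_0$.

For part (2), consider the normalized Hermite moments of the mixture of the laws $N(0,s_1)$. The odd ones vanish, and the square of the moment of order $2j$ is
$$h_j=\binom{2j}j4^{-j}\{E(s_1-1)^j\}^2 .$$
Here $h_0=1$, $h_1=0$, and $h_j\le4p^{2-2j}$ for $j\ge2$. Hence
$$\phi(r):=\sum_jh_jr^j\le\exp(8r^2/p^2)\qquad\text{for }0\le r\le p^2/2 .$$

The Hermite moment tensor of order $2j$ of one observation is the corresponding scalar moment times $v^{\otimes2j}$. Let $v'$ be an independent copy of $v$. The squared $\mathbb P_\omega$-expectations of the orthonormal Hermite polynomials of total degree $2m$ therefore sum to
$$b_m=E(v^Tv')^{2m}\cdot[r^m]\,\phi(r)^n,$$
where $[r^m]$ extracts a coefficient. Odd degrees contribute nothing.

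Now $E(v^Tv')^{2m}\le(2m-1)!!/d^m\le(m/d)^m$. For $1\le m\le p^2d^2/(200n)$, bound the coefficient by $r^{-m}\phi(r)^n$ at $r=4m/d\le p^2/2$. This gives
$$b_m\le4^{-m}\exp\{128nm^2/(p^2d^2)\}\le2^{-m}.$$
These terms sum to at most one. The Cauchy–Schwarz inequality yields part (2) with $c_1=1/(1600C_1)$. □

**Remark 4.1** By part (1), an estimator which approximates $\Sigma$ within any prescribed finite factor under (D) distinguishes $\mathbb P_\omega$ from $\mathbb P_1$ for small $\omega$, through its least eigenvalue. By part (2), polynomials of degree $c_1\varepsilon^2d$ cannot separate these laws by more than one standard deviation. Degree $D$ is commonly taken as a proxy for time $e^D$, up to logarithmic factors in the exponent. Theorem 4.3 is thus evidence that the exponent in (7) and the threshold $d^{-1/2}$ are nearly optimal. It is not a lower bound for all algorithms.

## 5 Concluding Remarks

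For data satisfying (D) with small $\varepsilon$, finding a deep scatter matrix is exponentially cheaper than finding one clean subsample at random. The exponent is quadratic in $\varepsilon$ up to a logarithm, and the accuracy does not deteriorate with the dimension.

These are results about rates of growth. The constants are large, and we make no claim of a practical gain at moderate $\varepsilon$ and $d$. We do not know whether the accuracy of Theorem 4.1 can be combined with the polynomial prefactor of Theorem 4.2. In our proof the obstacle is the size of $m$ in Lemma 3.1. It is also open whether the factor $\log(1/\varepsilon)$ is needed.
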